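# Slices of Invariant Sets in Quasiperiodically Forced Hamiltonian Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which families of plane continua can occur as slices, at different forcing phases, of one compact invariant set of a quasiperiodically forced Hamiltonian system with one degree of freedom and at least two frequencies. A family occurs if and only if it is uniformly bounded and its members, together with their Hausdorff limits, all have the same area and the same list of areas of holes. This holds for every rationally independent frequency vector, with forcing that is continuous in the phases. The system can be taken entire and arbitrarily close to the harmonic oscillator if the continua have at most one hole, or if the frequency vector lies in an explicit residual set. With at most one hole, the invariant set can also be taken minimal and uniquely ergodic. For example, the initial states with bounded trajectories can form a round disc at one phase and an arc of positive area at another.

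## 1 Introduction

Time averages of observables give a practical way of drawing invariant sets, because their joint level sets form the ergodic partition [14]. Susuki and Mezić [20] extended this method to quasiperiodically forced flows on $M\times\mathbb T^N$ and used it to locate the stability region of a power grid model. Such a computation fixes the initial phase of the forcing, so it returns only one slice of each invariant set.

To pass from a slice to the whole set, Lemma 10 and Theorem 11 of [20] (arXiv numbering) assert that the slices of a closed invariant set vary continuously, and that the set is homeomorphic to the product of any bounded slice with the torus. The argument uses continuity in time at return times that tend to infinity, and both statements fail in general. Without a conservation law, this can already be seen from pinched invariant sets, whose slices are points at some phases and intervals at others [10, 19]. The power grid model is Hamiltonian, however, and the underlying question remains: *in a Hamiltonian system, which sets can be slices of one and the same invariant set?*

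This paper answers the question for connected slices of compact invariant sets in the plane, with $N\ge2$ frequencies. First, we show that all slices have the same area, the same number of holes, and the same areas of holes (Theorem 5, valid in every dimension $d\geq2$). Next, we show that there is no other restriction. Any compact family of plane continua sharing these data occurs exactly, in a single invariant set (Theorems 12 and 13).

If the continua have at most one hole, then for every frequency vector the system can be taken entire and close to the harmonic oscillator, with a minimal and uniquely ergodic invariant set. For a finite family, the phases can also be prescribed on distinct orbits. If there are more holes, we obtain an entire system for a residual set of frequency vectors, and a system continuous in the phases for the others.

Earlier constructions of minimal sets with varying fibres produce fibres of special kinds. For one-dimensional fibres see Béguin, Crovisier, Jäger and Le Roux [4], Hric and Jäger [11], and the structure theory of Kolyada, Snoha and Trofimchuk [13]. Deeley, Putnam and Strung [6] obtain points together with cubes or certain self-similar sets, over Cantor minimal systems. In the smooth conservative setting, Handel [9] realized the pseudo-circle as a minimal set of a plane diffeomorphism. We know of no earlier realization of arbitrary continua as slices of a forced Hamiltonian flow, nor of a criterion for several continua to occur together.

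Our construction uses approximation by conjugation, due to Anosov and Katok [2]. The use of resonances over a fixed, possibly Diophantine, frequency vector comes from its version for linear cocycles; see Karaliolios, Xu and Zhou [12] and the references there. Analytic versions were developed by Fayad and Katok [7], who obtain unique ergodicity from a succession of circle actions, and by Berger [5]. We also use approximation by polynomial shears [1, 21] and Banyaga's simplicity theorem [3]. The latter lets us steer the slices at different phases independently.

Section 2 fixes the definitions, and Section 3 derives the restrictions on slices. Section 4 prepares the construction, which is carried out in Section 5. Examples follow in Section 6 and conclusions in Section 7. Three technical proofs are placed in the appendices.

## 2 Set-Up and Definitions

### 2.1 Conservative Quasiperiodically Forced Systems

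Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and give tori their normalized Haar measure. Throughout, $N\ge2$ and $\Omega\in\mathbb R^N$ is rationally independent. We consider

$$
\frac{dz}{dt}=X(z,\theta),\qquad \frac{d\theta}{dt}=\Omega,\qquad (z,\theta)\in\mathbb R^d\times\mathbb T^N,\quad d\ge2. \tag{1}
$$

The system is *conservative* if $X$ and $D_zX$ are continuous, $\operatorname{div}_zX=0$, and solutions exist for all time. Its flow is $S^t(z,\theta)=(\Phi^t_\theta z,\theta+t\Omega)$, where each $\Phi^t_\theta$ is a volume-preserving diffeomorphism. For $d=2$, conservative systems are the Hamiltonian ones.

A planar system is *entire* if $X$ extends holomorphically to $\mathbb C^2\times\mathbb C^N$. We write

$$
\|X\|_r=\sup\{|X(z,\theta)|:\ z\in\mathbb C^2,\ |z|\le r,\ |\operatorname{Im}\theta|\le r\}.
$$

The harmonic oscillator is $X_{\rm osc}(z)=(z_2,-z_1)$. Its flow is the rotation $R_s$, $s\in\mathbb T$.

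### 2.2 Slices and Area Lists

A set $K$ is *invariant* if $S^tK=K$ for all $t\in\mathbb R$. Its *slice* at the phase $\theta$ is $K_\theta=\{z:(z,\theta)\in K\}$. A *continuum* is a nonempty compact connected set. Nonempty compact sets carry the Hausdorff metric. We write $|A|$ for Lebesgue measure and $\mathcal N_\varepsilon(A)$ for the open $\varepsilon$-neighbourhood of $A$.

**Definition 1.** A *hole* of a compact set $A\subset\mathbb R^d$ is a bounded component of its complement. The union of $A$ and its holes is denoted by $\hat A$. The *area list* of $A$ is

$$
\ell(A)=(a;\,b_1,b_2,\dots),
$$

where $a=|A|$ and $b_1\ge b_2\ge\cdots$ are the measures of the holes, with multiplicity. If there are finitely many holes, the list is completed by zeros.

### 2.3 Sets of Sample Phases

Slices over one orbit of the torus flow are diffeomorphic. We therefore prescribe slices only at phases on distinct orbits.

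**Definition 2.** A sequence $k_n\in\mathbb Z^N\setminus\{0\}$ is *slow* if $k_n\cdot\Omega\to0$. It is *very slow* if $e^{r|k_n|}\,k_n\cdot\Omega\to0$ for every $r>0$.

A Cantor set $C\subset\mathbb T^N$ is a *switching set* of a slow sequence if every locally constant function $C\to\{0,\pi\}\subset\mathbb T$ is the uniform limit on $C$ of a subsequence of the functions $k_n\cdot\theta$.

A *sample set* is either a switching set or a nonempty finite set of phases on distinct orbits.

Slow sequences always exist, since $\mathbb Z^N\cdot\Omega$ is dense in $\mathbb R$, and they satisfy $|k_n|\to\infty$. We call $\Omega$ *super-Liouville* if it has a very slow sequence. Such vectors form a residual set: for each $n$, the condition that $|k\cdot\Omega|<e^{-n|k|}$ for some $k\ne0$ is open and dense.

For a sample set $C$, let $\Sigma(C)$ be the set of locally constant functions $\sigma:C\to\mathbb T$ that are uniform limits of $k_n\cdot\theta+c$, for some slow sequence and some constant $c$. This set is closed under $\sigma\mapsto\pm\sigma+c$.

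**Lemma 3.**

(a) Every slow sequence has a switching set.

(b) For every sample set $C$, the set $\Sigma(C)$ contains the constants and separates the points of $C$.

*Proof.* See Appendix A. ∎

## 3 Phase-Independent Quantities

We encode the area list by quantities that are semicontinuous. Fix a closed ball $B\subset\mathbb R^d$ so large that all compact sets under discussion lie in the concentric ball of half the radius. For an integer $p\ge1$, let $Q_p(A)\subset(B\setminus A)^p$ be the set of $p$-tuples that lie in a single component of $\mathbb R^d\setminus A$. Its measure is

$$
s_p(A):=|Q_p(A)|=(|B|-|\hat A|)^p+\sum_{j\ge1}b_j^p. \tag{2}
$$

The number $|B|-|\hat A|$ exceeds every $b_j$. The power sums of a summable nonincreasing sequence of nonnegative numbers determine it: the first term is $\lim_p s_p^{1/p}$, and one subtracts its powers and repeats. Hence the numbers $s_p(A)$ and the list $\ell(A)$ determine each other.

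**Lemma 4.** Let $A_n$ and $A$ be nonempty compact sets with $A_n\subset\mathcal N_{\varepsilon_n}(A)$ and $\varepsilon_n\to0$.

(a) We have $s_p(A)\le\liminf_n s_p(A_n)$ for every $p$.

(b) Suppose also that $\ell(A_n)=\ell(A)$ for all $n$, and let $x,y\notin A$. For large $n$, the set $A_n$ separates $x$ from $y$ if and only if $A$ does. If $x$ lies in a hole of $A$, then for large $n$ it lies in a hole of $A_n$ of the same measure.

*Proof.* The points of a tuple in $Q_p(A)$ are joined by compact paths that miss $A$. These paths miss $A_n$ for large $n$. Thus $|Q_p(A)\setminus Q_p(A_n)|\to0$, which gives (a).

For (b), we may assume $x,y\in\operatorname{int}B$. The sets $Q_2(A)$ and $Q_2(A_n)$ have equal measure, so

$$
|Q_2(A)\,\triangle\,Q_2(A_n)|\to0. \tag{3}
$$

Take small closed balls $D_x,D_y\subset B\setminus A$ centred at $x$ and $y$. They miss $A_n$ for large $n$. Each of $Q_2(A)$ and $Q_2(A_n)$ then either contains $D_x\times D_y$ or is disjoint from it. By (3), the same alternative holds for both when $n$ is large.

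Let $V$ and $V_n$ be the complementary components of $A$ and $A_n$ that contain $x$. Intersecting the sets in (3) with $D_x\times B$ gives $|V_n\cap B|\to|V\cap B|$. All these numbers are terms of the fixed sequence $(|B|-|\hat A|,b_1,b_2,\dots)$, which has no positive accumulation point. They are therefore eventually equal. Since the first term is strictly the largest, $V_n$ is then a hole whenever $V$ is. ∎

We combine this with the standard fact that a semicontinuous invariant function of a minimal flow is constant.

**Theorem 5.** Let $K$ be a nonempty compact invariant set of a conservative system (1). Then all slices of $K$, and all Hausdorff limits of slices, have the same area list.

*Proof.* The projection of $K$ to $\mathbb T^N$ is closed and invariant, so every slice is nonempty. If $\theta_n\to\theta$, compactness of $K$ gives $K_{\theta_n}\subset\mathcal N_{\varepsilon_n}(K_\theta)$ with $\varepsilon_n\to0$. By Lemma 4(a), the function $\theta\mapsto s_p(K_\theta)$ is lower semicontinuous.

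This function is invariant, because $\Phi^t_\theta$ preserves volume and maps $K_\theta$ and its holes onto $K_{\theta+t\Omega}$ and its holes. Each sublevel set is thus closed and invariant, hence empty or all of $\mathbb T^N$. So the function is constant.

Now let $K_{\theta_n}\to A$. We may assume $\theta_n\to\theta$, so that $A\subset K_\theta$. Two applications of Lemma 4(a) give

$$
s_p(K_\theta)\le s_p(A)\le\liminf_n s_p(K_{\theta_n})=s_p(K_\theta).
$$

Hence $\ell(A)=\ell(K_\theta)$. ∎

## 4 Envelopes, Words, and Frames

From now on $d=2$. We fix the area list $(a;b_1,b_2,\dots)$ of some plane continuum, and let $\mathcal C$ be the space of all plane continua with this list. Put $b_0=a+\sum_{j\ge1}b_j$, and let $J\le\infty$ be the number of holes.

### 4.1 Envelopes

We approximate continua from outside by smooth surfaces of standardized areas.

**Definition 6.** Let $A\in\mathcal C$, let $0\le q\le J$ be an integer, and let $\eta>0$. Let $V_0$ be the unbounded complementary component of $A$ together with $\infty$, and let $V_1,\dots,V_q$ be distinct holes of areas $b_1,\dots,b_q$. A *$(q,\eta)$-envelope* of $A$ is a set obtained from $\mathbb R^2\cup\{\infty\}$ by removing the interiors of smooth closed discs $D_j\subset V_j$, where

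$$
\infty\in\operatorname{int}D_0,\qquad |V_j\setminus D_j|=\eta\quad(0\le j\le q).
$$

An envelope $E$ is a compact connected surface containing $A$ in its interior. Its holes have areas $b_j-\eta$, and $|\hat E|=b_0+\eta$. Area-preserving diffeomorphisms of the plane carry envelopes to envelopes.

For an open set $O\subset\mathbb R^2$, let $\mathcal G(O)$ be the group of end maps of smooth area-preserving isotopies that start at the identity and are supported in a compact subset of $O$. If $O$ is connected, this group is transitive on $O$.

We call $U$ *round* if it is a closed disc or annulus centred at the origin. For round $U$, let $\mathcal G_0(U)\subset\mathcal G(\operatorname{int}U)$ consist of the time-one maps of Hamiltonians $F_t$ that are compactly supported in $\operatorname{int}U$ and satisfy $\int_0^1\!\int F_t\,dz\,dt=0$. This is the kernel of the Calabi homomorphism. **Banyaga's theorem** [3] states that this kernel is a simple group for every connected open exact symplectic manifold. Being non-abelian, $\mathcal G_0(U)$ is also perfect.

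**Lemma 7.**

(a) The continua in $\mathcal C$ that have a given set as a $(q,\eta)$-envelope form an open subset of $\mathcal C$.

(b) Let $\mathcal A\subset\mathcal C$ be compact, let $\delta>0$, and let $q\le J$ satisfy $b_{q+1}<\pi\delta^2$. For all sufficiently small $\eta$, every $A\in\mathcal A$ has a $(q,\eta)$-envelope contained in $\mathcal N_\delta(A)$.

(c) Let $U$ be a $(q,\eta)$-envelope of both $A$ and $A'$. Let $E,E'\subset\operatorname{int}U$ be $(q',\eta')$-envelopes of $A$ and $A'$, respectively. Then $E'=\psi(E)$ for some $\psi\in\mathcal G(\operatorname{int}U)$. If $U$ is round, one can take $\psi\in\mathcal G_0(U)$.

*Proof.* See Appendix B. ∎

### 4.2 Words

Fix a sample set $C$. A *letter* is a pair $(g,\sigma)$, consisting of a loop $g(s)$, $s\in\mathbb T$, of diffeomorphisms and a function $\sigma:C\to\mathbb T$. We use two kinds.

- A *rotation letter* has $g(s)=hR_sh^{-1}$ with $h\in\mathcal G(\mathbb R^2)$, and $\sigma\in\Sigma(C)$.
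- An *isotopy letter* is allowed only when $C$ is a switching set. It has $g(s)=\phi_{(1-\cos s)/2}$, where $(\phi_u)_{0\le u\le1}$ is a smooth compactly supported area-preserving isotopy starting at the identity. Its function $\sigma:C\to\{0,\pi\}$ is locally constant.

In both cases $g(0)=\mathrm{id}$. A *word* is a finite list of letters. We denote it by $(W,\sigma)$, where

$$
W(s)=g_1(s_1)\circ\cdots\circ g_l(s_l),\quad s\in\mathbb T^l,\qquad \sigma=(\sigma_1,\dots,\sigma_l).
$$

For a round set, rotation letters suffice for everything we need.

**Lemma 8.** Let $U$ be round, with normalized area $\nu$. Let $U'\subset\operatorname{int}U$ and $Z\subset\mathbb R^2\setminus\hat U$ be compact, let $\psi:C\to\mathcal G_0(U)$ be locally constant, and let $\rho,\gamma>0$. There is a word of rotation letters with the following properties.

(i) Every $W(s)$ preserves $\operatorname{int}U$, and $W(\sigma(\theta))=\psi_\theta$ for $\theta\in C$.

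(ii) For each $x\in Z$ there is an $s$ with $|W(s)x|>\rho$.

(iii) For each $z\in U'$ and each continuous function $f$ on $U$,

$$
\Big|\int_{\mathbb T^l}f(W(s)z)\,ds-\int f\,d\nu\Big|\le4\gamma\max_U|f|.
$$

*Proof.* We take $W=W_1W_2W_3$, where the three factors have separate variables. All letters will preserve $\operatorname{int}U$. The letters of $W_2$ and $W_3$ are given the function $\sigma=0$, so (i) depends only on $W_1$.

*The factor $W_1$.* We use the familiar commutator argument for products of simple groups. The pairs $(\theta,\theta')$ with $\psi_\theta\ne\psi_{\theta'}$ form a compact set. By Lemma 3(b), finitely many functions in $\Sigma(C)$ separate all these pairs. Their joint level sets form a finite partition $C_1,\dots,C_m$, and $\psi$ is constant on each $C_i$.

Let $\Gamma$ be the set of finite products of tuples

$$
\big(hR_{\sigma(C_i)}h^{-1}\big)_{i=1}^m,
$$

where $h\in\mathcal G_0=\mathcal G_0(U)$ and $\sigma\in\Sigma(C)$ is constant on each $C_i$. This is a group, and it is normalized by the diagonal copy of $\mathcal G_0$. It suffices to prove that $\mathcal G_0^m\subset\Gamma$.

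Fix $i$. For $I\subset\{1,\dots,m\}\setminus\{i\}$, let $\Gamma_I$ consist of those elements of $\mathcal G_0$ that occur as the $i$-th entry of a tuple in $\Gamma$ whose entries indexed by $I$ are the identity. Then $\Gamma_I$ is a normal subgroup of $\mathcal G_0$.

Suppose that $I$ has at most one element. Some allowed $\sigma$ vanishes on $C_j$ for $j\in I$ and has a value $\alpha\ne0$ on $C_i$. Rotations normalize $\mathcal G_0$, so

$$
hR_\alpha h^{-1}R_{-\alpha}\in\Gamma_I\qquad(h\in\mathcal G_0).
$$

This element is nontrivial if $h\neq\mathrm{id}$ is supported in a small disc displaced by $R_\alpha$. By simplicity, $\Gamma_I=\mathcal G_0$.

Since $[\Gamma_I,\Gamma_{I'}]\subset\Gamma_{I\cup I'}$ and $\mathcal G_0$ is perfect, we get $\Gamma_I=\mathcal G_0$ for every $I$. Thus $\Gamma$ contains each coordinate copy of $\mathcal G_0$, as required.

*The factor $W_2$.* For $x\in Z$, choose $h\in\mathcal G(\mathbb R^2\setminus(\hat U\cup\{x\}))$ with $|h(-x)|>\rho$. Then $|hR_\pi h^{-1}x'|>\rho$ for all $x'$ near $x$. Cover $Z$ by finitely many such neighbourhoods, and let $W_2$ be the product of the corresponding loops. Setting one variable of $W$ equal to $\pi$ and all the others equal to $0$ gives (ii).

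*The factor $W_3$.* Choose $h_0\in\mathcal G(\operatorname{int}U)$ with $0\notin h_0^{-1}U'$. Normalized action-angle coordinates identify $\operatorname{int}U\setminus\{0\}$ with $(\mathbb R/\mathbb Z)\times(0,1)$. In these coordinates $\nu$ is Lebesgue measure and rotations are horizontal translations. Decrease $\gamma$ so that $\gamma<1/2$ and $h_0^{-1}U'$ lies in the band

$$
P=(\mathbb R/\mathbb Z)\times[\gamma,1-\gamma].
$$

There is a smooth area-preserving diffeomorphism $h$, compactly supported in $(0,1)^2$, that acts on the square $[\gamma,1-\gamma]^2$ as a quarter turn [8]. It lies in $\mathcal G(\operatorname{int}U)$, because the compactly supported area-preserving diffeomorphisms of an open disc form a connected group [15, 18]. Put

$$
W_3(s_1,s_2)=(h_0h)R_{s_1}(h_0h)^{-1}\circ h_0R_{s_2}h_0^{-1}=h_0\,h\,R_{s_1}h^{-1}R_{s_2}\,h_0^{-1}.
$$

Let $z\in U'$, and let $s_1,s_2$ be independent and uniform. With probability $1-2\gamma$, the point $R_{s_2}h_0^{-1}z$ lies in the square. Given this event, it is uniform on a horizontal segment across the square. Its image under $h^{-1}$ is uniform on a vertical segment, and $R_{s_1}$ then makes it uniform on $P$.

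Hence the distribution of $W_3z$ dominates the restriction of $\nu$ to $h_0h(P)$, which has mass $1-2\gamma$. This proves (iii) for $W_3$. It follows for $W$, because every value of $W_1W_2$ preserves $\nu$. ∎

### 4.3 Frames

A *frame* is a family $H=(H_\theta)_{\theta\in\mathbb T^N}$ of area-preserving diffeomorphisms such that $H_\theta(z)$ and $H_\theta^{-1}(z)$ are polynomials in $z$ with coefficients that are trigonometric polynomials in $\theta$. It defines an entire conservative system, with field and flow

$$
X_H(\cdot,\theta)=(\Omega\cdot\partial_\theta H_\theta)\circ H_\theta^{-1},\qquad \Phi^t_\theta=H_{\theta+t\Omega}\circ H_\theta^{-1}. \tag{4}
$$

Frames can be composed phase by phase. The chain rule gives

$$
X_{HG}=X_H+H_*X_G, \tag{5}
$$

where $H_*$ is the push-forward by $H_\theta$ in each fibre. Below, convergence of diffeomorphisms means locally uniform convergence of the maps and of their inverses.

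**Lemma 9.** Let $(\phi_u)_{0\le u\le1}$ be a smooth compactly supported area-preserving isotopy of the plane starting at the identity. It is a limit, uniformly in $u$, of families of area-preserving diffeomorphisms $p_u$ such that $p_u(z)$ and $p_u^{-1}(z)$ are polynomials in $(u,z)$.

This is a known type of approximation [1, 21]. Appendix C gives a proof of the form stated here. We use it to turn a word into a small perturbation of a given system.

**Lemma 10.** Let $H$ be a frame, let $(W,\sigma)$ be a word with $l$ letters, and let $r>0$. If the word contains isotopy letters, assume that $C$ is a switching set of a very slow sequence. Then there are frames

$$
G^{(i)}_\theta=W^{(i)}(\kappa^{(i)}(\theta)),\qquad \kappa^{(i)}:\mathbb T^N\to\mathbb T^l,
$$

with the following properties as $i\to\infty$.

(a) $\|X_{HG^{(i)}}-X_H\|_r\to0$.

(b) $W^{(i)}(s)\to W(s)$ uniformly in $s$, and $\kappa^{(i)}\to\sigma$ uniformly on $C$.

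(c) The image of Haar measure under $\theta\mapsto(\theta,\kappa^{(i)}(\theta))$ tends weakly to Haar measure on $\mathbb T^{N+l}$.

If the supremum in (a) is taken over real $\theta$ only, the sequence need only be slow.

*Proof.* Fix $i$. By Lemma 9, replace each loop $g_j$ by a loop $\tilde g_j$ of the same form, with $h$ or $\phi_u$ replaced by a polynomial approximation. Let $W^{(i)}$ be the product of these loops, with the accuracy chosen so that $W^{(i)}\to W$. The field

$$
Y_j(\cdot,s)=\partial_s\tilde g_j(s)\circ\tilde g_j(s)^{-1}
$$

is polynomial in $z$, and is a trigonometric polynomial in $s$ of some degree $e_j$. For a rotation letter, $\tilde g_j$ is a one-parameter group, so $e_j=0$.

Put $\kappa^{(i)}_j(\theta)=k_j\cdot\theta+c_j$, where $k_j$ and $c_j$ come from a sequence approximating $\sigma_j$. We choose $k_1,\dots,k_l$ in this order. Let $\tilde H$ be the composition of $H$ with the first $j-1$ factors. By (5), the $j$-th factor changes the field by

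$$
(k_j\cdot\Omega)\,\tilde H_*\big[Y_j(\cdot,k_j\cdot\theta+c_j)\big].
$$

The norm of this change is at most

$$
L\,|k_j\cdot\Omega|\,\exp(e_jr|k_j|), \tag{6}
$$

where $L$ depends on the earlier choices but not on $k_j$. The exponential factor is absent for rotation letters, and also for real $\theta$. In the remaining case the sequence is very slow. So we can choose $k_j$ such that the change has norm less than $1/i$, and such that

$$
\sup_C|\kappa^{(i)}_j-\sigma_j|<1/i,\qquad |k_j|>i\,(1+|k_1|+\dots+|k_{j-1}|).
$$

This gives (a) and (b).

The last inequality implies $n_0+\sum_jn_jk_j\ne0$ for every nonzero $(n_0,n_1,\dots,n_l)\in\mathbb Z^N\times\mathbb Z^l$ with all $|n_j|\le i$. Thus each nontrivial Fourier coefficient of the measure in (c) vanishes for large $i$. ∎

## 5 Realization and Characterization of Slices

Let $C$ be a sample set, and let $\theta\mapsto A_\theta$ be a continuous map from $C$ to $\mathcal C$. We treat three cases together.

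- **Case I.** The continua have at most one hole, and $C$ is any sample set.
- **Case II.** The number of holes is arbitrary, and $C$ is a switching set of a very slow sequence.
- **Case III.** The number of holes is arbitrary, and $C$ is any switching set. In this case only, $\|\cdot\|_r$ is the supremum over complex $|z|\le r$ and real $\theta$.

A *stage* is a pair $(H,U)$ such that $H$ is a frame and, for some $(q,\eta)$, the set $U$ is a $(q,\eta)$-envelope of $H_\theta^{-1}A_\theta$ for every $\theta\in C$. In Case I we also require $U$ to be round. The *tube* of a stage is

$$
T=\{(H_\theta z,\theta):z\in U,\ \theta\in\mathbb T^N\}.
$$

By (4), it is invariant under the flow of $X_H$. Let $\mu$ be normalized Lebesgue measure on $T$. Its support is all of $T$.

**Lemma 11.** Let $(H,U)$ be a stage and let $r,\varepsilon>0$. There is a stage $(H',U')$, with tube $T'$, such that:

(i) $\|X_{H'}-X_H\|_r<\varepsilon$;

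(ii) $T'\subset T$;

(iii) $H'_\theta U'\subset\mathcal N_\varepsilon(A_\theta)$ for $\theta\in C$.

In Case I, let $\mathcal F$ be a finite set of continuous functions on $\mathbb R^2\times\mathbb T^N$, and let $Y$ be a compact subset of $\{(z,\theta):\theta\in C,\ z\notin H_\theta\hat U\}$. Then the flow $S^t$ of $X_{H'}$ can also be made to satisfy the following.

(iv) For some $\tau>0$,

$$
\Big|\frac1\tau\int_0^\tau f(S^tx)\,dt-\int f\,d\mu\Big|<\varepsilon\qquad(x\in T',\ f\in\mathcal F).
$$

(v) Every trajectory starting in $Y$ visits $\{|z|>r\}$ at a positive time and at a negative time.

*Proof.* *Choice of $U'$.* Put $A'_\theta=H_\theta^{-1}A_\theta$. These continua form a compact subset of $\mathcal C$. Choose $\delta>0$ such that, for all $\theta\in C$,

$$
\mathcal N_\delta(A'_\theta)\subset\operatorname{int}U,\qquad H_\theta\,\mathcal N_\delta(A'_\theta)\subset\mathcal N_{\varepsilon/2}(A_\theta).
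$$

By Lemma 7(b), there are $q'\ge q$ and $\eta'<\eta$ such that each $A'_\theta$ has a $(q',\eta')$-envelope $E_\theta\subset\mathcal N_\delta(A'_\theta)$. By Lemma 7(a), the same envelope serves all nearby phases. Since $C$ is compact and totally disconnected, we may take $\theta\mapsto E_\theta$ locally constant.

In Cases II and III, let $U'$ be one of the $E_\theta$. In Case I, the set $U$ is also a $(q,\eta)$-envelope of

$$
A^*=\{b_1\le\pi|z|^2\le b_0\}\in\mathcal C,
$$

and we let $U'$ be the round $(q',\eta')$-envelope of $A^*$. In all cases $U'\subset\operatorname{int}U$. Lemma 7(c) gives a locally constant map $\psi:C\to\mathcal G(\operatorname{int}U)$ with $\psi_\theta U'=E_\theta$. In Case I, its values lie in $\mathcal G_0(U)$.

*Choice of the word.* We need a word such that

$$
W(s)(\operatorname{int}U)=\operatorname{int}U\quad\text{for all }s,\qquad W(\sigma(\theta))=\psi_\theta\quad\text{for }\theta\in C. \tag{7}
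$$

In Cases II and III, take one isotopy letter for each value of $\psi$. Its isotopy is supported in $\operatorname{int}U$ and ends at that value. Its function equals $\pi$ where $\psi$ takes that value, and $0$ elsewhere.

In Case I, apply Lemma 8 with $Z=\{H_\theta^{-1}z:(z,\theta)\in Y\}$. Choose $\gamma$ so that $4\gamma\max_T|f|<\varepsilon/2$ for all $f\in\mathcal F$. Choose $\rho$ so that $|y|>\rho-1$ implies $|H_\vartheta y|>r$ for all $\vartheta\in\mathbb T^N$.

*The new frame.* Let $H'=HG$, where $G=G^{(i)}$ comes from Lemma 10 and $i$ is large. Then (i) holds. By (7), the union of the sets $W(s)U'$ is a compact subset of $\operatorname{int}U$. Hence $G_\theta U'\subset U$ for all $\theta$ when $i$ is large, which is (ii).

Moreover, $G^{(i)}_\theta\to\psi_\theta$ uniformly on $C$. This gives (iii). The continua $\psi_\theta^{-1}A'_\theta$ form a compact family, and each has $U'$ as a $(q',\eta')$-envelope. By Lemma 7(a), so does each $G_\theta^{-1}A'_\theta$ for large $i$. Thus $(H',U')$ is a stage.

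*Proof of (iv).* The torus flow is uniquely ergodic. By (4), the time averages of $f$ starting at $(H'_\theta z,\theta)$ therefore converge, uniformly on $U'\times\mathbb T^N$, to

$$
\int f(H_\vartheta G_\vartheta z,\vartheta)\,d\vartheta .
$$

By Lemma 10(b),(c), as $i\to\infty$ this integral tends to

$$
\iint f(H_\vartheta W(s)z,\vartheta)\,ds\,d\vartheta .
$$

The convergence is uniform in $z\in U'$, because the last integrands form a compact family of continuous functions. By Lemma 8(iii), the double integral is within $\varepsilon/2$ of $\int f\,d\mu$. Choose $i$ large and then $\tau$ large.

*Proof of (v).* Let $(z,\theta)\in Y$ and $x=H_\theta^{-1}z$. By (4), each half of the trajectory is dense in

$$
\{(H_\vartheta G_\vartheta G_\theta^{-1}x,\vartheta):\vartheta\in\mathbb T^N\}.
$$

As $i\to\infty$, the point $G_\theta^{-1}x$ tends to $\psi_\theta^{-1}x=x$, uniformly on $Y$. By Lemma 10(c), the image of $\kappa^{(i)}$ becomes dense in $\mathbb T^l$. Lemma 8(ii) now shows that, for large $i$ and every point of $Y$, some $\vartheta$ satisfies $|G_\vartheta G_\theta^{-1}x|>\rho-1$. The choice of $\rho$ gives (v). ∎

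**Theorem 12.** Let $r,\varepsilon>0$. In each of Cases I–III there is a conservative planar system (1), with $\|X-X_{\rm osc}\|_r<\varepsilon$, that has a compact invariant set $K$ with connected slices and

$$
K_\theta=A_\theta\qquad\text{for all }\theta\in C.
$$

In Cases I and II the system is entire. In Case III it is entire in $z$ and continuous in $\theta$. In Case I, in addition:

(a) $K$ is minimal and uniquely ergodic;

(b) for $\theta\in C$, the trajectory of $(z,\theta)$ is bounded if $z\in\hat A_\theta$, and is unbounded in both time directions otherwise.

*Proof.* *Induction.* Choose $k\in\mathbb Z^N$ with $|k\cdot\Omega-1|\,\|X_{\rm osc}\|_r<\varepsilon/2$. Let $H_{1,\theta}=R_{k\cdot\theta}$, whose field is $(k\cdot\Omega)X_{\rm osc}$. Let $U_1$ be a round disc containing all the $A_\theta$ in its interior. This is a stage with $q=0$.

Suppose that $(H_n,U_n)$ has been built, with field $X_n$, tube $T_n$ and measure $\mu_n$. We obtain the next stage from Lemma 11, with parameters

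$$
r_n\ge\max(n,r_{n-1}),\qquad \varepsilon_n\le\min(1/n,\varepsilon_{n-1}/2),
$$

where $r_0=r$ and $\varepsilon_0=\varepsilon/2$.

In Case I we also specify $\mathcal F$ and $Y$. Fix continuous functions $f_1,f_2,\dots$ whose restrictions are dense among the continuous functions on $T_1$. Let $\mathcal B_n$ be a finite set of nonnegative continuous functions with supports of diameter less than $1/n$, such that the sets $\{f>0\}$ cover $T_n$ and each of them meets $T_n$. Take

$$
\mathcal F_n=\{f_1,\dots,f_n\}\cup\mathcal B_n,
$$

$$
Y_n=\{(z,\theta):\theta\in C,\ |z|\le n,\ \operatorname{dist}(z,H_{n,\theta}\hat U_n)\ge1/n\}.
$$

We require $\varepsilon_n<\int f\,d\mu_n$ for all $f\in\mathcal B_n$.

Finally, we take $r_n$ so large and $\varepsilon_n$ so small that every field within $2\varepsilon_n$ of $X_n$ in $\|\cdot\|_{r_n}$ shares two properties of $X_n$:

- solutions with $|z(0)|\le n$ exist for $|t|\le n$;
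- in Case I with $n\ge2$, conclusions (iv) and (v) of the preceding step hold.

This is possible by continuous dependence of solutions on the field. Indeed, these properties involve only compact sets of initial points, strict inequalities, and bounded time intervals. For (v), the time bound follows from compactness of $Y_{n-1}$.

*The limit.* The fields $X_n$ converge in every norm $\|\cdot\|_{r'}$ to a divergence-free field $X$ of the stated regularity. We have $\|X-X_n\|_{r_n}<2\varepsilon_n$. In particular, $\|X-X_{\rm osc}\|_r<\varepsilon$, and all solutions of $X$ exist for all time.

Put $K=\bigcap_nT_n$. Its slices are decreasing intersections of continua, so they are continua. If $x\in K$ and $n\ge m$, the $X_n$-trajectory of $x$ stays in $T_n\subset T_m$. Letting $n\to\infty$ shows that the $X$-trajectory stays in every $T_m$. Hence $K$ is invariant. For $\theta\in C$,

$$
A_\theta\subset H_{n+1,\theta}U_{n+1}\subset\mathcal N_{\varepsilon_n}(A_\theta),
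$$

and therefore $K_\theta=A_\theta$.

*Proof of (a).* Let $\lambda$ be an invariant probability measure on $K$. Conclusion (iv) of every step holds for $X$. Integrating it against $\lambda$ gives

$$
\Big|\int f\,d\lambda-\int f\,d\mu_n\Big|<\varepsilon_n\qquad(f\in\mathcal F_n).
$$

Thus $\int f_j\,d\lambda=\lim_n\int f_j\,d\mu_n$ for every $j$, so $\lambda$ is unique. Also $\int f\,d\lambda>0$ for all $f\in\mathcal B_n$ and all $n$, so the support of $\lambda$ is $K$. Every nonempty closed invariant subset carries an invariant probability measure, so $K$ is minimal.

*Proof of (b).* The flow maps $\hat K_\theta$ onto $\hat K_{\theta+t\Omega}$, and these sets are uniformly bounded. Now let $\theta\in C$ and $z\notin\hat A_\theta$. A small closed disc around $z$, together with a suitable path from it to infinity, stays at positive distance from $A_\theta$. For large $n$ this set misses $H_{n,\theta}U_n$, and hence also $H_{n,\theta}\hat U_n$. So $(z,\theta)\in Y_n$ for all large $n$. Conclusion (v) of every step holds for $X$, and $r_n\to\infty$. Both halves of the trajectory are therefore unbounded. ∎

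Theorems 5 and 12 together answer the question of the introduction.

**Theorem 13.** Let $N\ge2$, let $\Omega\in\mathbb R^N$ be rationally independent, and let $\mathcal A$ be a nonempty family of plane continua. The following are equivalent.

(i) Some conservative planar system with frequency vector $\Omega$ has a compact invariant set of which every member of $\mathcal A$ is a slice.

(ii) The members of $\mathcal A$ lie in a common bounded set, and the area list is constant on the Hausdorff closure of $\mathcal A$.

If the members have at most one hole, or if $\Omega$ is super-Liouville, the system in (i) can be taken entire and arbitrarily close to $X_{\rm osc}$ in any given norm $\|\cdot\|_r$. With at most one hole, the invariant set can also be taken minimal and uniquely ergodic.

*Proof.* Theorem 5 shows that (i) implies (ii). Under (ii), the closure of $\mathcal A$ is a compact metric space of continua with one area list. Let $C$ be a switching set from Lemma 3(a), using a very slow sequence if there is one. Every nonempty compact metric space is a continuous image of the Cantor set. Apply Theorem 12 to a continuous map from $C$ onto the closure of $\mathcal A$. ∎

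**Corollary 14.** Finitely many plane continua are slices of one compact invariant set of some entire conservative system (1) if and only if they have the same area and the same areas of holes, counted with multiplicity.

*Proof.* A finite family is closed. Apply Theorem 13, choosing $\Omega$ super-Liouville for the converse. ∎

## 6 Example Studies

### 6.1 Perturbed Harmonic Oscillator

Call the set of initial states with bounded forward trajectory from the phase $\theta$ the *stability region at $\theta$*. Take any rationally independent $\Omega\in\mathbb R^2$, for instance $(1,\sqrt2)$. The phases $(0,0)$ and $(\pi,\pi)$ lie on distinct orbits. Assign the closed unit disc to the first. To the second assign a simple arc of area $\pi$ [16], placed so as to miss the disc.

Theorem 12 gives an arbitrarily small entire Hamiltonian perturbation of the oscillator whose stability region is exactly the disc at $(0,0)$ and exactly the arc at $(\pi,\pi)$. No initial state has a bounded trajectory from both phases. Both regions are slices of one minimal uniquely ergodic set $K$, on which the time average of every continuous observable is constant.

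The products of a disc and of an arc with $\mathbb T^2$ have different dimensions, so $K$ is not homeomorphic to both. The product statement of [20] thus fails even for an entire Hamiltonian, a Diophantine frequency vector, and a uniquely ergodic invariant set.

### 6.2 Families of Slices

The compact convex sets of area $1$ inside a fixed large disc form a compact family without holes. For every $\Omega$, all of them are therefore slices of a single minimal set of one entire system.

The slices of a minimal set can also have continuum many topological types. For $\xi\in\{0,1\}^{\mathbb N}$, attach to $[0,1]\times\{0\}$, at each point $(2^{-n},0)$ with $n\geq1$, a fan of $2n+\xi_n$ segments of length $2^{-n-3}$ pointing into the upper half-plane. Let each fan depend only on $n$ and $\xi_n$. The resulting continua depend continuously on $\xi$, have area zero, and have no holes. The orders of their branch points determine $\xi$, so no two are homeomorphic.

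In the other direction, a circle and a figure eight are never slices of the same compact invariant set of a conservative system. The closure in Theorem 13 also matters. Any finitely many of the arcs $\{e^{i\varphi}:0\le\varphi\le2\pi-1/n\}$ can occur together. The whole family cannot, because its limit has a hole.

### 6.3 Swing Equation of a Power Grid

The power grid model of [20] is an area-preserving forced flow on the cylinder, with rotor angle $\delta$ and speed deviation $\omega$. Our examples are not of this mechanical form, but the constancy of area applies to the model.

Assume that the excited frequencies are rationally independent. Let $K^R$ be the set of points whose forward trajectories satisfy $|\omega|\le R$. This set is compact and forward invariant. The function $\theta\mapsto|K^R_\theta|$ is therefore upper semicontinuous, and nondecreasing along the torus flow. The set where it attains its maximum is nonempty, closed and forward invariant, so it is the whole torus. Letting $R\to\infty$ shows that the stability region has the same area at every phase.

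## 7 Conclusions

For a quasiperiodically forced Hamiltonian system in the plane, one slice of a compact invariant set determines the area and the areas of the holes of every other slice. Among connected slices it determines nothing more, since any compact family of continua with a common area list can occur. For continua with at most one hole, this remains true for every frequency vector under the added requirements of analyticity, small forcing and unique ergodicity.

Two cases are not settled here. With two or more holes and a frequency vector that is not super-Liouville, our forcing is only shown to be continuous in the phases. We do not know whether it can always be made smooth. For disconnected slices, Theorem 5 still gives necessary conditions, but we have not proved a converse.

## Appendix A. Proof of Lemma 3

(a) We follow the usual construction of Kronecker sets [17, Chapter 5]. Start with one small closed ball in $\mathbb T^N$. Suppose that generation $p$ is a finite family of disjoint closed balls. Run through the finitely many functions $\sigma$ from this family to $\{0,\pi\}$. For each of them, choose $n\ge p$ so large that $k_n\cdot\theta$ takes every value in the interior of every current ball. This is possible because $|k_n|\to\infty$. Then replace each ball by a smaller one inside it on which $|k_n\cdot\theta-\sigma|<1/p$.

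After treating all these functions, place two disjoint closed balls of radius less than $1/p$ inside each ball. They form generation $p+1$. The intersection of the generations is a Cantor set $C$. A locally constant function on $C$ is constant on the part of $C$ in each ball of every sufficiently late generation. Hence $C$ is a switching set.

(b) For a switching set this follows from the definition. Let $C$ be finite. Take a slow sequence with distinct terms along which $k_n\cdot\theta$ converges at each point of $C$. The sequence $k_{n+1}-k_n$ shows that $\Sigma(C)$ contains the constants.

Let $\vartheta$ be the difference of two distinct points of $C$. Suppose that $k_n\cdot\vartheta\to0$ in $\mathbb T$ for every slow sequence. Then $k\cdot\Omega\mapsto e^{ik\cdot\vartheta}$ is a continuous character of the dense subgroup $\mathbb Z^N\cdot\Omega$ of $\mathbb R$. It extends to a character $x\mapsto e^{itx}$ of $\mathbb R$. This gives $\vartheta=t\Omega$ in $\mathbb T^N$, although the two points lie on distinct orbits.

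So along some slow sequence $k_n\cdot\vartheta$ stays away from $0$. A subsequence converges at every point of $C$, and its limit separates the two points. ∎

## Appendix B. Proof of Lemma 7

(a) Let $A_n\to A$ in $\mathcal C$. The discs $D_0,\dots,D_q$ miss $A_n$ for large $n$. Apply Lemma 4(b) to one finite point of each disc. For large $n$, the discs $D_1,\dots,D_q$ lie in distinct holes of $A_n$, of areas $b_1,\dots,b_q$. Since also $|\hat A_n|=b_0$, the same set is a $(q,\eta)$-envelope of $A_n$.

(b) Fix $A\in\mathcal A$. Since $A$ is connected, each $V_j$ is simply connected in the sphere, and hence diffeomorphic to the plane. Any smooth closed disc in $V_j$ is therefore the first member of a smooth increasing family of closed discs exhausting $V_j$. For $j=0$ we start with a disc around $\infty$. Along such a family, $|V_j\setminus D_j|$ decreases continuously to $0$.

A hole containing a point at distance at least $\delta$ from $A$ has area at least $\pi\delta^2$. So the complement of $\mathcal N_\delta(A)$ in the sphere is a compact subset of $V_0\cup\dots\cup V_q$. Large discs in the exhaustions give a $(q,\eta)$-envelope $E\subset\mathcal N_\delta(A)$ for some $\eta>0$.

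By (a), every $A'\in\mathcal C$ close to $A$ also has $E$ as an envelope, and $E\subset\mathcal N_\delta(A')$. By enlarging the discs within the complementary components of $A'$, we get a $(q,\eta')$-envelope of $A'$ inside $E$ for every $\eta'<\eta$. A finite cover of $\mathcal A$ completes the proof.

(c) Each hole of $U$ lies in a hole $V$ of $A$. It misses $E$, so it lies in a hole of $E$ contained in $V$, which has area $|V|-\eta'$. Distinct holes of $U$ lie in distinct holes of $A$, and hence of $E$. Consequently $\operatorname{int}U\setminus E$ consists of:

- one collar of area $\eta-\eta'$ along each of the $q+1$ boundary curves of $U$;
- discs of areas $b_j-\eta'$, for $q<j\le q'$.

The same description holds for $E'$. By uniqueness of collars and the disc theorem, there is a compactly supported smooth isotopy of $\operatorname{int}U$ whose end map $f$ sends $E$ to $E'$, and sends each of these pieces to a piece of the same area.

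We correct $f$ by Moser's method [15]. Let $\varpi$ be the area form. The compactly supported form $f^*\varpi-\varpi$ has integral zero over each component of $\operatorname{int}U\setminus\partial E$. These integrals determine its class in $H^2_c(\operatorname{int}U,\partial E)$. Hence it equals $d\beta$ for a compactly supported one-form $\beta$ whose pull-back to $\partial E$ vanishes.

Define $v_t$ by $\iota_{v_t}(\varpi+t\,d\beta)=-\beta$. This field is tangent to $\partial E$. Its time-one map $g$ preserves $E$ and satisfies $g^*f^*\varpi=\varpi$. Thus $\psi=fg$ preserves area and sends $E$ to $E'$. Moser's method with a parameter converts a compactly supported isotopy from the identity to $\psi$ into an area-preserving one with the same ends. So $\psi\in\mathcal G(\operatorname{int}U)$.

Finally, let $U$ be round. The isotopy is generated by a Hamiltonian on the plane that vanishes near and outside the outer boundary of $U$. If $U$ is an annulus, this Hamiltonian equals a constant $c(t)$ on a neighbourhood of the closed hole. Take a thin round annulus in $\operatorname{int}U$ that surrounds $E$, and a radial function $\chi$ equal to $1$ on its inner side and $0$ on its outer side. Precomposing with the flow of $-c(t)\chi$ makes the Hamiltonian compactly supported in $\operatorname{int}U$.

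For both the disc and the annulus, precomposing with a Hamiltonian flow supported in a small disc of $\operatorname{int}U\setminus E$ then makes the Calabi integral zero. Both corrections fix $E$ pointwise. ∎

## Appendix C. Proof of Lemma 9

The isotopy is generated by a smooth Hamiltonian $F(z,t)$. Approximate $F$ in $C^1$, on a large ball times $[0,1]$, by a polynomial $P(z,t)$. On a given compact set, the flow of $P$ from time $0$ to time $u$ is then defined and close to $\phi_u$, uniformly in $u$. Likewise, the flow from $u$ to $0$ is close to $\phi_u^{-1}$.

Powers of linear forms span the polynomials in $z$. We can therefore write

$$
P(z,t)=\sum_jc_j(t)\,L_j(z)^{m_j},
$$

with linear forms $L_j$ and polynomials $c_j$. Let $v_j$ be the Hamiltonian field of $L_j^{m_j}$. It depends only on $L_j$, which it conserves. Its flow is thus the polynomial shear $z\mapsto z+\tau v_j(z)$.

Divide $[0,u]$ into $M$ equal steps. In step $i=0,\dots,M-1$, apply these shears in succession, with times $\tau=(u/M)\,c_j(iu/M)$. The resulting map $p_u$ preserves area, and both $p_u$ and $p_u^{-1}$ are polynomial in $(u,z)$.

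On compact sets, each step agrees with the flow of $P$ up to $O(M^{-2})$. By the discrete Gronwall inequality, the total error on the given compact set is $O(M^{-1})$, uniformly in $u$. The inverse is the same scheme run backwards, and it satisfies the same estimate. ∎

## References

1. E. Andersén, Volume-preserving automorphisms of $\mathbb C^n$, *Complex Variables Theory Appl.* 14 (1990).
2. D. V. Anosov and A. B. Katok, New examples in smooth ergodic theory. Ergodic diffeomorphisms, *Trans. Moscow Math. Soc.* 23 (1970).
3. A. Banyaga, Sur la structure du groupe des difféomorphismes qui préservent une forme symplectique, *Comment. Math. Helv.* 53 (1978).
4. F. Béguin, S. Crovisier, T. Jäger and F. Le Roux, Denjoy constructions for fibred homeomorphisms of the torus, arXiv:0707.4373.
5. P. Berger, Analytic pseudo-rotations, *Ann. of Math.* 199 (2024).
6. R. J. Deeley, I. F. Putnam and K. R. Strung, Non-homogeneous extensions of Cantor minimal systems, arXiv:1907.04153.
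7. B. Fayad and A. Katok, Analytic uniquely ergodic volume-preserving maps on odd spheres, *Comment. Math. Helv.* 89 (2014).
8. B. Fayad and M. Saprykina, Weak mixing disc and annulus diffeomorphisms with arbitrary Liouville rotation number on the boundary, *Ann. Sci. École Norm. Sup.* 38 (2005).
9. M. Handel, A pathological area preserving $C^\infty$ diffeomorphism of the plane, *Proc. Amer. Math. Soc.* 86 (1982).
10. M. R. Herman, Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2, *Comment. Math. Helv.* 58 (1983).
11. R. Hric and T. Jäger, A construction of almost automorphic minimal sets, arXiv:1302.3024.
12. N. Karaliolios, X. Xu and Q. Zhou, Anosov–Katok constructions for quasi-periodic $SL(2,\mathbb R)$ cocycles, arXiv:2012.11069.
13. S. Kolyada, Ľ. Snoha and S. Trofimchuk, Minimal sets of fibre-preserving maps in graph bundles, arXiv:1303.0374.
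14. I. Mezić and S. Wiggins, A method for visualization of invariant sets of dynamical systems based on the ergodic partition, *Chaos* 9 (1999).
15. J. Moser, On the volume elements on a manifold, *Trans. Amer. Math. Soc.* 120 (1965).
16. W. F. Osgood, A Jordan curve of positive area, *Trans. Amer. Math. Soc.* 4 (1903).
17. W. Rudin, *Fourier Analysis on Groups*, Interscience, 1962.
18. S. Smale, Diffeomorphisms of the 2-sphere, *Proc. Amer. Math. Soc.* 10 (1959).
19. J. Stark, Transitive sets for quasi-periodically forced monotone maps, *Dyn. Syst.* 18 (2003).
20. Y. Susuki and I. Mezić, Invariant sets in quasiperiodically forced dynamical systems, arXiv:1808.08340.
21. D. Turaev, Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps, *Nonlinearity* 16 (2003).
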